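# Reduction of $H_\infty$ Control Problems to LMI Problems with a Plant-Independent Bound on the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear matrix inequality (LMI) problems in $H_\infty$ control can be arbitrarily ill-conditioned, even after facial reduction. We prove that this ill-conditioning can always be removed by an explicit transformation. Consider any stabilizable and detectable continuous-time plant whose optimal $H_\infty$ performance is positive. We construct an LMI problem that gives this performance exactly and whose Renegar condition number is at most $72N^{11/2}$, where the order $N$ of the LMI is linear in the dimensions of the plant. No assumption is made on invariant zeros or on the feedthrough matrices $D_{12}$ and $D_{21}$. The construction uses two linear quadratic (LQ) problems, two ordered Schur forms and the zeros on the imaginary axis, which we assume to be computed exactly. A barrier method then reaches relative accuracy $\epsilon$ in $O(\sqrt N\log(N/\epsilon))$ iterations, whatever the coefficients of the plant are.

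## 1 Introduction

The optimal performance $\gamma^\star$ of an $H_\infty$ control problem is the optimal value of an LMI problem [5, 6], but interior-point software often solves this problem poorly. Waki and Sebe [1] found one cause in the state feedback case. If the plant has an invariant zero in the closed left half-plane, or if $D_{12}$ is rank deficient, then the dual problem has no positive definite feasible solution. They removed such zeros by facial reduction [9], leaving aside zeros on the imaginary axis.

They also reported that errors remain after the reduction, and that errors occur for plants without any invariant zeros. They left the improvement of the accuracy as an open problem.

The difficulty is that strong feasibility is a qualitative property, while accuracy depends on the distance to infeasibility. Facial reduction does not control this distance. Section 5.3 gives a plant with 12 states and no invariant zeros whose dual problem is strongly feasible, and yet lies within about $10^{-16}$ of an infeasible problem.

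Our aim is a reduction with a quantitative guarantee. Suppose that the plant is stabilizable and detectable, with $n$ states, $m_1$ disturbances and $p_1$ controlled outputs. Our main result, Theorem 4.1, provides an explicit number $\gamma_0$ such that
$$\frac{\gamma_0}{n+1}\le\gamma^\star\le(2n+17)\gamma_0 .$$
If $\gamma_0>0$, it also provides an explicit LMI problem of order $N\le 4n+2m_1+2p_1+2$ with optimal value $\gamma^\star/\gamma_0$ and condition number at most $72N^{11/2}$.

This bound is unaffected by exact or approximate zeros, zeros on the imaginary axis or at infinity, nearly unstabilizable modes, light damping, and widely separated time scales. It has three consequences:

- Solver residuals of size $\epsilon$ cause a relative error of at most $40(n+1)^4\epsilon$ in $\gamma^\star$.
- The number of barrier iterations is bounded in terms of the dimensions and the accuracy alone.
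- A bound of the same form holds for state feedback problems in which $B_1$ and $D_{11}$ contain affine design parameters. This includes the minimization of the $H_\infty$ norm over any finite-dimensional affine family of stable rational systems.

The scope is limited in two ways. First, we do not analyze rounding errors in the preprocessing. The sensitivity of $\gamma^\star$ to the plant data is real, and the theorem confines it to linear algebra that does not involve $\gamma$. Second, the value $\gamma^\star$ is obtained exactly for all the plants above, but controllers are recovered directly only for regular plants. For the others they are obtained through a regularization, and the bound on the condition number is uniform in the regularization parameter.

### 1.1 Related literature

The analysis of [1] was extended to output feedback in [2]. Waki, Ebihara and Sebe [3] carried out a reduction, including zeros on the imaginary axis and at infinity, when all four signals are scalar. Sekiguchi and Waki [4] gave an $H_\infty$ LMI problem whose value moves from $\sqrt5$ to $\sqrt2$ under a perturbation of size $10^{-16}$. Helmersson [12] removes unbounded variables by means of the Kronecker form.

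Scherer [10] and Stoorvogel and Trentelman [11] treat singular plants by reduced Riccati or quadratic matrix inequalities. The fact that zeros on the imaginary axis contribute finitely many separate conditions is due to Scherer. Section 3 is therefore known in substance. We prove it in the form that we need, using the classical dissipation inequality [13, 14] and the lossless system attached to an LQ problem [15].

Balancing [18] and changes of polynomial basis [19] are established ways to improve scaling. The triangular realizations used below belong to the theory of Takenaka–Malmquist bases [16], and the poor conditioning of Gramians in general coordinates is studied in [17]. The estimate of $\gamma^\star$ by $\gamma_0$ is an analogue for synthesis of Glover's comparison between the Hankel norm and the $H_\infty$ norm [20].

Any LMI problem that is strongly feasible together with its dual can be rescaled at a point of its central path [21]. Finding that point, however, requires iterations on the ill-conditioned problem. What is new here is Section 4. Once the LQ poles are ordered by decay rate, well-centered primal and dual points can be written down, and an entrywise scaling controls the constraint map. We know of no earlier bound on the condition number of an $H_\infty$ LMI problem that depends only on the dimensions.

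Section 2 recalls the condition number and the LMI problem. Section 3 reduces the problem, and Section 4 normalizes it and proves the main theorem. Section 5 contains consequences and examples, and Section 6 concludes. Three auxiliary proofs are in the appendix.

### 1.2 Notation and symbols

We write $M^*$ for the conjugate transpose, $\operatorname{He}(M)=M+M^*$, and $X\bullet Z=\operatorname{tr}(XZ)$ for Hermitian $X,Z$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. Hermitian matrices form a real Euclidean space with the Frobenius norm. The imaginary unit is $\mathrm i$. Blocks of size zero are omitted.

## 2 Preliminary

### 2.1 LMI problem and its condition number

Let $\mathcal F$ be a linear map from a real Euclidean space to a space of block diagonal Hermitian matrices of order $N$. An LMI problem and its dual are
$$\theta^\star=\inf\{c^T\mathbf x:\mathcal F(\mathbf x)-F_0\succeq0\},\qquad \sup\{F_0\bullet Z:\mathcal F^*(Z)=c,\ Z\succeq0\}.\tag{1}$$
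Each is *strongly feasible* if it has a feasible point with $\succ$ in place of $\succeq$. For every $\mathbf x$ and every dual feasible $Z$,
$$c^T\mathbf x-F_0\bullet Z=(\mathcal F(\mathbf x)-F_0)\bullet Z.\tag{2}$$
If one problem is strongly feasible and has a finite value, then the other attains the same value [8].

Give the data $\mathbf d=(\mathcal F,F_0,c)$ the norm $\|\mathbf d\|=\max\{\|\mathcal F\|,\|F_0\|_F,|c|\}$. Let $\rho_P$ and $\rho_D$ be the distances from $\mathbf d$ to data for which the primal or the dual, respectively, is infeasible. Renegar's condition number [7] is
$$\mathcal C=\|\mathbf d\|/\min\{\rho_P,\rho_D\}.$$
The perturbations need not preserve the structure coming from a plant. The following standard estimate is proved in Appendix A.1.

**Lemma 2.1.** *Let $\mu,\nu,\sigma>0$. Suppose that $\mathcal F(\mathbf x_0)-F_0\succeq\mu I$, that $Z_0\succeq\nu I$ is dual feasible with $\|Z_0\|_F\le2$, and that $\|\mathcal F(\mathbf x)\|_F\ge\sigma|\mathbf x|$ for all $\mathbf x$. Then $\rho_P\ge\mu/(1+|\mathbf x_0|)$ and $\rho_D\ge\sigma\nu/6$.*

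### 2.2 LMI problem of $H_\infty$ control

We consider the real generalized plant
$$\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{11}w+D_{12}u,\qquad y=C_2x+D_{21}w,\tag{3}$$
where $x,w,u,z$ have the positive dimensions $n,m_1,m_2,p_1$. **Throughout, $(A,B_2)$ is stabilizable and $(C_2,A)$ is detectable.** Let $\gamma^\star$ be the infimum of the closed-loop $H_\infty$ norm over all proper, finite-dimensional, internally stabilizing linear controllers. The choice $C_2=I$, $D_{21}=0$ gives the value of the state feedback problem of [1]; see [22].

With $\Sigma=(A,B_1,B_2,C_1,D_{11},D_{12})$ we associate a complex subspace and a Hermitian form:
$$\mathcal N=\{(p,\zeta,w):B_2^*p+D_{12}^*\zeta=0\},$$
$$q_{\gamma,X}(p,\zeta,w)=\gamma(|\zeta|^2+|w|^2)-2\operatorname{Re}p^*X(A^*p+C_1^*\zeta)-2\operatorname{Re}w^*(B_1^*p+D_{11}^*\zeta).$$
A prime always marks the same construction applied to
$$\Sigma'=(A^T,C_1^T,C_2^T,B_1^T,D_{11}^T,D_{21}^T).$$
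The standard LMI problem, in $\gamma\in\mathbb R$ and Hermitian $X,X'$, is
$$\inf\Big\{\gamma:\ q_{\gamma,X}\ge0\text{ on }\mathcal N,\quad q'_{\gamma,X'}\ge0\text{ on }\mathcal N',\quad\begin{pmatrix}X&I\\I&X'\end{pmatrix}\succeq0\Big\}.\tag{4}$$
It takes the form (1) once bases of $\mathcal N$ and $\mathcal N'$ are chosen. Since the data are real, the real part of a solution is again a solution.

**Theorem 2.2** ([5, 6]). *The three constraints in (4) hold strictly for some $X,X'$ if and only if $\gamma>\gamma^\star$. From such $X,X'$ one can construct a stabilizing controller with closed-loop norm less than $\gamma$.*

In particular, (4) is strongly feasible and has the optimal value $\gamma^\star$.

## 3 Reduction of LMI problem (4) by using LQ problems

### 3.1 The lossless system associated with the plant

We call $s$ an *invariant zero* of $\Sigma$ if the rank of $\begin{pmatrix}A-sI&B_2\\C_1&D_{12}\end{pmatrix}$ is below its maximum over $s\in\mathbb C$. Let $\mathcal Z$ consist of $\infty$ and all real $\omega$ for which $\mathrm i\omega$ is an invariant zero. This set has at most $n+1$ elements and is symmetric under $\omega\mapsto-\omega$.

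Consider the real symmetric matrices $P\succeq0$ for which the form
$$\mathcal D_P(x,u)=2\operatorname{Re}x^*P(Ax+B_2u)+|C_1x+D_{12}u|^2$$
is nonnegative. They form a closed set containing $0$. The set is bounded, because integration under a fixed stabilizing feedback gives $x(0)^*Px(0)\le\int_0^\infty|C_1x+D_{12}u|^2dt$. Take an element $P$ of maximal trace, and write
$$P=R^*R,\qquad\mathcal D_P(x,u)=|L_1x+L_2u|^2,\tag{5}$$
where $R$ and $(L_1,L_2)$ have full row ranks $r$ and $\ell$.

The matrix $P$ is the classical optimal LQ cost matrix [13]. If $D_{12}$ has full column rank and $\mathcal Z=\{\infty\}$, it is the stabilizing solution of the LQ Riccati equation. In general it is obtained from a deflating subspace of a matrix pencil [14], so no LMI problem has to be solved to find it. The next lemma is proved in Appendix A.2.

**Lemma 3.1.**

(a) *The matrix $\begin{pmatrix}A-sI&B_2\\L_1&L_2\end{pmatrix}$ has full row rank if $\operatorname{Re}s>0$, and also if $s=\mathrm i\omega$ with $\omega\in\mathbb R\setminus\mathcal Z$.*

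(b) *There are unique matrices $\hat A,\hat B,\hat C,\hat D$ such that*
$$\begin{pmatrix}RA&RB_2\\C_1&D_{12}\end{pmatrix}=\begin{pmatrix}\hat A&\hat B\\\hat C&\hat D\end{pmatrix}\begin{pmatrix}R&0\\L_1&L_2\end{pmatrix}.\tag{6}$$
*The matrix $\hat A$ is Hurwitz, and*
$$\operatorname{He}(\hat A)=-\hat C^*\hat C,\qquad\hat B=-\hat C^*\hat D,\qquad\hat D^*\hat D=I.\tag{7}$$

### 3.2 The reduced LMI problem

Let $\hat{\mathcal N}$ and $\hat q$ be the subspace and the form associated with $(\hat A,RB_1,\hat B,\hat C,D_{11},\hat D)$. If $(\hat p,\zeta,w)\in\hat{\mathcal N}$, then (6) gives $(R^*\hat p,\zeta,w)\in\mathcal N$ and $A^*R^*\hat p+C_1^*\zeta=R^*(\hat A^*\hat p+\hat C^*\zeta)$. Hence
$$q_{\gamma,X}(R^*\hat p,\zeta,w)=\hat q_{\gamma,RXR^*}(\hat p,\zeta,w)\quad\text{on }\hat{\mathcal N}.\tag{8}$$

For $\omega\in\mathcal Z$ we define
$$\mathcal K_\omega=\{(p,\zeta):A^*p+C_1^*\zeta=\mathrm i\omega p,\ B_2^*p+D_{12}^*\zeta=0\},\qquad\mathcal K_\infty=\{(0,\zeta):D_{12}^*\zeta=0\}.$$
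By stabilizability, $\zeta$ determines $p$ on $\mathcal K_\omega$. Let $M_\omega$ be the $m_1\times p_1$ matrix that maps each such $\zeta$ to $B_1^*p+D_{11}^*\zeta$ and vanishes on the orthogonal complement of these $\zeta$. The term with $X$ in $q_{\gamma,X}$ vanishes on $\mathcal K_\omega\times\mathbb C^{m_1}$, so
$$q_{\gamma,X}\ge0\text{ on }\mathcal K_\omega\times\mathbb C^{m_1}\iff\gamma\ge\|M_\omega\|.\tag{9}$$
Let $\beta$ be the largest of the numbers $\|M_\omega\|$ $(\omega\in\mathcal Z)$ and $\|M'_\omega\|$ $(\omega\in\mathcal Z')$. Put $E=RR'^*$.

**Theorem 3.2.** *The following problem has the optimal value $\gamma^\star$:*
$$\inf\Big\{\gamma:\ \hat q_{\gamma,\hat X}\ge0\text{ on }\hat{\mathcal N},\quad\hat q'_{\gamma,\hat X'}\ge0\text{ on }\hat{\mathcal N}',\quad\begin{pmatrix}\hat X&E\\E^*&\hat X'\end{pmatrix}\succeq0,\quad\gamma\ge\beta\Big\}.\tag{10}$$

*Proof.* If $(\gamma,X,X')$ is feasible for (4), then $(\gamma,RXR^*,R'X'R'^*)$ is feasible for (10), by (8) and (9).

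Conversely, let $(\gamma,\hat X,\hat X')$ be feasible for (10). Choose Hermitian $X,X'$ with $RXR^*=\hat X$ and $R'X'R'^*=\hat X'$. We show that the right side of (2) is nonnegative at $(\gamma,X,X')$ for every dual feasible point of (4). Strong duality then gives $\gamma\ge\gamma^\star$.

A dual feasible point consists of positive semidefinite matrices $Z$, $Z'$ and $\mathcal W$. The ranges of $Z$ and $Z'$ lie in $\mathcal N$ and $\mathcal N'$. Let $W,W'$ be the diagonal blocks of $\mathcal W$. Write $Z=\Psi\Psi^*$ with
$$\Psi=\begin{pmatrix}H&0\\G&G_\infty\\ \ast&\ast\end{pmatrix},\qquad H\text{ of full column rank}.$$
The contribution of $Z$ to (2) is the sum of $q_{\gamma,X}$ over the columns of $\Psi$. The dual equation belonging to $X$ reads
$$W=\operatorname{He}\big((A^*H+C_1^*G)H^*\big).$$

We now argue as in the lemma of Ebihara that is used in [1]. If $H^*v=0$, then $v^*Wv=0$. Hence $Wv=0$, and so $(A^*H+C_1^*G)^*v=0$. Therefore
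$$A^*H+C_1^*G=H\Omega,\qquad W=H\operatorname{He}(\Omega)H^*,\qquad\operatorname{He}(\Omega)\succeq0$$
for some $\Omega$. An eigenvector of $\Omega$ with an imaginary eigenvalue lies in $\ker\operatorname{He}(\Omega)$, and so it is also an eigenvector of $\Omega^*$. After a unitary change of columns we thus have $\Omega=\operatorname{diag}(\Omega_0,\Omega_1)$. Here $\Omega_0$ is diagonal with entries $\mathrm i\omega$, $\omega\in\mathcal Z$. The block $\Omega_1$ is upper triangular, and its eigenvalues lie in the closed right half-plane and are not of that form.

By (9), $q_{\gamma,X}$ is nonnegative on the columns belonging to $\Omega_0$ and to $G_\infty$. Let $H_1,G_1$ be the columns of $H,G$ belonging to $\Omega_1$. Since $\hat A$ is Hurwitz, the Sylvester equation $\hat A^*\hat H+\hat C^*G_1=\hat H\Omega_1$ has a solution $\hat H$. Put
$$H_2=H_1-R^*\hat H,\qquad G_2=\hat B^*\hat H+\hat D^*G_1.$$
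Substituting (6), we obtain
$$A^*H_2+L_1^*G_2=H_2\Omega_1,\qquad B_2^*H_2+L_2^*G_2=0.$$
Lemma 3.1(a), applied to one column after another, yields $H_2=0$ and $G_2=0$. Thus (8) applies to the remaining columns of $\Psi$, and $Z$ contributes a nonnegative amount. The same holds for $Z'$.

Finally, $W=H_1\operatorname{He}(\Omega_1)H_1^*$ has its range in $\operatorname{im}R^*$, and likewise for $W'$. So the range of $\mathcal W$ lies in $\operatorname{im}R^*\oplus\operatorname{im}R'^*$. On this subspace $\begin{pmatrix}X&I\\I&X'\end{pmatrix}$ is nonnegative, by the third constraint of (10). ∎

### 3.3 Recovery of a controller

We call (3) *regular* if $D_{12}$ and $D_{21}^T$ have full column rank and $\mathcal Z=\mathcal Z'=\{\infty\}$. Zeros off the imaginary axis are allowed. The following proposition is proved in Appendix A.3.

**Proposition 3.3.** *Let (3) be regular, and let $(\gamma,\hat X,\hat X')$ satisfy the first three constraints of (10) strictly. Choose Hermitian $X,X'$ with $RXR^*=\hat X$ and $R'X'R'^*=\hat X'$. There are solutions $X_1,X_1'$ of two Lyapunov equations such that $(\gamma,X+tX_1,X'+tX_1')$ satisfies (4) strictly for all large $t$.*

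Theorem 2.2 then provides a controller.

Any other plant becomes regular if we append $\varepsilon x$ and $\varepsilon u$ to $z$, and add new disturbances $\varepsilon w_x$ and $\varepsilon w_y$ to $\dot x$ and $y$. The original closed loop is a block of the enlarged one, so a controller for the enlarged plant performs at least as well on (3). By fixing a nearly optimal controller for (3), one sees that the optimal values converge to $\gamma^\star$ as $\varepsilon\to0$. The bounds of the next section do not depend on $\varepsilon$.

## 4 Normalization of LMI problem (10) and its condition number

### 4.1 The normalized LMI problem

We may multiply $R$ from the left by a unitary matrix. By the Schur decomposition, we choose $R$ so that $\hat A$ is upper triangular and its diagonal entries $\lambda_1,\dots,\lambda_r$ satisfy
$$0<\delta_1\le\delta_2\le\dots\le\delta_r,\qquad\delta_k:=\sqrt{-2\operatorname{Re}\lambda_k}.\tag{11}$$
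Put $\Delta=\operatorname{diag}(\delta_k)$ and $\Lambda=\operatorname{diag}(\lambda_k)$. The first identity in (7) shows that
$$\hat C=U\Delta,\qquad\hat A=\Lambda-\Delta\Gamma\Delta,$$
where the columns $u_1,\dots,u_r$ of $U$ are unit vectors and $\Gamma$ is the strictly upper triangular part of $U^*U$.

Choose $D_\perp$ so that $(\hat D,D_\perp)$ is unitary. By (7), the equation of $\hat{\mathcal N}$ is $\hat D^*(\zeta-\hat C\hat p)=0$. Its solutions are parametrized bijectively by
$$\hat p=\Delta^{-1}\xi,\qquad\zeta=U\xi+D_\perp\eta.$$
For these vectors, $\hat A^*\hat p+\hat C^*\zeta=-\hat A\hat p+\hat C^*D_\perp\eta$. Substituting $\hat X=\gamma I-V$ and using (7) again, we find
$$\hat q_{\gamma,\hat X}=\xi^*T\xi+2\operatorname{Re}\xi^*JU^*D_\perp\eta+\gamma|\eta|^2+\gamma|w|^2-2\operatorname{Re}w^*\Phi^*\begin{pmatrix}\xi\\\eta\end{pmatrix},$$
where
$$T=-\Delta^{-1}\operatorname{He}(V\hat A)\Delta^{-1},\qquad J=\Delta^{-1}V\Delta,\qquad\Phi=\begin{pmatrix}\Delta^{-1}RB_1+U^*D_{11}\\D_\perp^*D_{11}\end{pmatrix}.\tag{12}$$

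Next we replace $V$ by a Hermitian variable $Y$ through the entrywise scaling
$$V_{jk}=-\frac{\delta_j\delta_k}{\bar\lambda_j+\lambda_k}\,Y_{jk}.$$
Then
$$T=Y+\operatorname{He}(J\Gamma),\qquad J_{jk}=\kappa_{jk}Y_{jk},\qquad\kappa_{jk}=\frac{\bar\lambda_k+\lambda_k}{\bar\lambda_j+\lambda_k}.\tag{13}$$
All $\lambda_k$ lie in the open left half-plane, and $|\bar\lambda_j+\lambda_k|\ge(\delta_j^2+\delta_k^2)/2$. Hence
$$|V_{jk}|\le|Y_{jk}|,\qquad V_{kk}=Y_{kk},\qquad|1-\kappa_{jk}|=\frac{|\lambda_j-\lambda_k|}{|\bar\lambda_j+\lambda_k|}<1,\qquad|\kappa_{jk}|<2.\tag{14}$$

We do the same for $\Sigma'$. Put
$$S=\begin{pmatrix}T&JU^*D_\perp\\D_\perp^*UJ^*&\gamma I\end{pmatrix},$$
and let $M$ be the $1\times1$ matrix $\beta$. After a change of the sign of $w$, problem (10) becomes the minimization of $\gamma$ over $\mathbf x=(\gamma,Y,Y')$ subject to
$$\begin{pmatrix}S&\Phi\\\Phi^*&\gamma I\end{pmatrix}\succeq0,\quad\begin{pmatrix}S'&\Phi'\\\Phi'^*&\gamma I\end{pmatrix}\succeq0,\quad\begin{pmatrix}\gamma I-V&E\\E^*&\gamma I-V'\end{pmatrix}\succeq0,\quad\begin{pmatrix}\gamma I&M\\M^*&\gamma I\end{pmatrix}\succeq0.\tag{15}$$
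Define
$$\gamma_0=\max\{\|\Phi\|,\|\Phi'\|,\|E\|,\|M\|\}.$$
If $\gamma_0>0$, the *normalized LMI problem* is (15) with $\Phi,\Phi',E,M$ divided by $\gamma_0$.

**Theorem 4.1.** *For every plant (3) with $(A,B_2)$ stabilizable and $(C_2,A)$ detectable,*
$$\frac{\gamma_0}{n+1}\le\gamma^\star\le(2n+17)\gamma_0.$$
*If $\gamma_0>0$, the normalized LMI problem has order $N\le4n+2m_1+2p_1+2$ and optimal value $\gamma^\star/\gamma_0$. Both this problem and its dual are strongly feasible, and*
$$\mathcal C\le72\,N^{11/2}.$$

The proof occupies the rest of this section. We write (15) as $\mathcal F(\mathbf x)-F_0\succeq0$. Then $\|F_0\|$ is the largest norm among the constant blocks $\Phi,\Phi',E,M$. The four propositions below hold for arbitrary matrices in these blocks, and for $M$ of any positive size.

Put $n_0=\max\{r,r',1\}\le n$. Since $N\ge2r+2r'+4$, we have $N\ge2n_0+2$.

### 4.2 Explicit interior points

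**Proposition 4.2.** *Suppose that $\|F_0\|\le1$. Let $\mathbf x_0$ consist of*
$$\gamma=2n_0+17,\qquad Y=\operatorname{diag}(1,\dots,r),\qquad Y'=\operatorname{diag}(1,\dots,r').$$
*Then $\mathcal F(\mathbf x_0)-F_0\succeq I/16$.*

*Proof.* Here $V=J=Y$, and (13) gives $T_{jk}=\min(j,k)\,u_j^*u_k$. Put $s_l=\sum_{k\ge l}\xi_ku_k$. For $v=(\xi,\eta)$ we get
$$v^*Sv=\sum_{l=1}^r\big(|s_l|^2+2\operatorname{Re}s_l^*D_\perp\eta\big)+\gamma|\eta|^2\ \ge\ \frac12\sum_{l=1}^r|s_l|^2+(\gamma-2r)|\eta|^2.$$
Since $|\xi_l|=|s_l-s_{l+1}|$, we have $|\xi|^2\le4\sum_l|s_l|^2$. Thus $S\succeq I/8$. The form of the first block in (15) is therefore at least
$$\tfrac18|v|^2-2|v||w|+\gamma|w|^2\ge\tfrac1{16}|v|^2+(\gamma-16)|w|^2.$$
The second block is treated in the same way. The last two blocks are at least $(\gamma-n_0-1)I$. ∎

**Proposition 4.3.** *The dual of (15) has a feasible point $Z_0$ with $Z_0\succeq I/(2N^2)$ and $\operatorname{tr}Z_0\le2$. This point vanishes in the positions of $\Phi,\Phi',E,M$.*

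*Proof.* Let $\Pi_l$ be the projector onto the first $l$ coordinates. Put
$$\Xi=\sum_{l=1}^r\delta_l^{-2}\Pi_l,\qquad Z_1=\Delta\Xi\Delta,\qquad W=-\operatorname{He}(\hat A\Xi).$$
The matrix $Z_1$ is diagonal, and $Z_1\succeq I$. By (12), $T\bullet Z_1=V\bullet W$ for every $V$.

Triangularity gives $\hat A\Pi_l=\Pi_l\hat A\Pi_l$. Hence, by (7),
$$W=\sum_{l=1}^r\delta_l^{-2}\,\Pi_l\hat C^*\hat C\,\Pi_l.$$
For $v\in\mathbb C^r$ put $t_l=\delta_l^{-1}\hat C\Pi_lv$, so that $v^*Wv=\sum_l|t_l|^2$. We have $v_1u_1=t_1$, and $v_lu_l=t_l-(\delta_{l-1}/\delta_l)t_{l-1}$ for $l\ge2$. The ordering (11) now gives $|v|^2\le4\sum_l|t_l|^2$, that is, $W\succeq I/4$. It also gives
$$\operatorname{tr}W=\operatorname{tr}Z_1=\sum_{j\le l}\delta_j^2/\delta_l^2\le r^2.$$

Let $\tilde Z$ be block diagonal with $Z_1,Z_1'$ in the positions of $T,T'$, with $W,W'$ in the positions of $\gamma I-V,\gamma I-V'$, and with identity matrices elsewhere on the diagonal. The terms in $V$ and $V'$ cancel, and so $\mathcal F(\mathbf x)\bullet\tilde Z=\tau\gamma$ for all $\mathbf x$, where
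$$\tau=\operatorname{tr}W+\operatorname{tr}W'+N-2r-2r'\le N^2/4+N\le N^2/2.$$
Moreover, $\tilde Z\succeq I/4$ and $\operatorname{tr}\tilde Z\le2\tau$. Take $Z_0=\tilde Z/\tau$. ∎

### 4.3 Estimates for the constraint map

It remains to bound $\mathcal F$ from above and below. A direct estimate for the triangular system (13) would lose a factor exponential in $r$. We avoid this by rewriting the system as a recursion of contractions.

**Proposition 4.4.** *For all Hermitian $Y$,*
$$\|Y\|_F\le5r^2(\|T\|_F+\|V\|_F).\tag{16}$$
*For all $\mathbf x$,*
$$\frac{|\mathbf x|}{2N^{5/2}}\le\|\mathcal F(\mathbf x)\|_F\le3N|\mathbf x|.\tag{17}$$

*Proof.* Let $v_j$ and $t_j$ be the Euclidean norms of the $j$th rows of $V$ and $T$. Define the row vectors $a_{jk}=\sum_{l<k}J_{jl}u_l^*$. Then (13) reads
$$T_{jk}=Y_{jk}+a_{jk}u_k+\overline{a_{kj}u_j}.\tag{18}$$
For $l\le j$, the ordering (11) gives $|J_{jl}|=|V_{jl}|\delta_l/\delta_j\le|V_{jl}|$. Hence
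$$|a_{jk}|\le\sum_{l<k}|V_{jl}|\le\sqrt r\,v_j\qquad(k\le j).\tag{19}$$

Fix $j$. For $k\ge j$ put $b_k=T_{jk}-\overline{a_{kj}u_j}$. By (19), $|b_k|\le|T_{jk}|+\sqrt r\,v_k$. By (18), $Y_{jk}=b_k-a_{jk}u_k$. Therefore
$$a_{j,k+1}=a_{jk}+\kappa_{jk}Y_{jk}u_k^*=a_{jk}\big(I-\kappa_{jk}u_ku_k^*\big)+\kappa_{jk}b_ku_k^*.$$
The matrix $I-\kappa_{jk}u_ku_k^*$ is normal, and its eigenvalues lie in $\{1,1-\kappa_{jk}\}$. By (14) it is a contraction, so $|a_{j,k+1}|\le|a_{jk}|+2|b_k|$. Starting from (19) at $k=j$, we obtain
$$|Y_{jk}|\le\sqrt r\,v_j+2\sum_{l=j}^k|b_l|\le\sqrt r\,v_j+2\sqrt r\,t_j+2r\|V\|_F\qquad(k\ge j).$$
Thus the upper triangular part of $Y$ has Frobenius norm at most $r\|V\|_F+2r\|T\|_F+2r^2\|V\|_F$. Since $Y$ is Hermitian and $3\sqrt2<5$, this proves (16).

Let $\phi=\|\mathcal F(\mathbf x)\|_F$. Then $\|T\|_F^2+\|\gamma I-V\|_F^2+\gamma^2\le\phi^2$. The Cauchy–Schwarz inequality gives
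$$\|T\|_F+\|V\|_F\le\|T\|_F+\|\gamma I-V\|_F+\sqrt r\,|\gamma|\le\sqrt N\,\phi.$$
By (16) and $r\le N/2$, we get $\|Y\|_F\le\frac54N^{5/2}\phi$. The same bound holds for $Y'$, and $|\gamma|\le\phi$. This proves the lower bound in (17).

For the upper bound, (14) gives $\|V\|_F\le\|Y\|_F$ and $\|J\|_F\le2\|Y\|_F$. For $r\ge1$ we also have $\|\Gamma\|\le r-1$ and $\|U\|\le\sqrt r$. Hence
$$\|T\|_F^2+2\|JU^*D_\perp\|_F^2+\|V\|_F^2\le(16r^2+8r+1)\|Y\|_F^2.$$
The coefficient of $\gamma$ has Frobenius norm at most $\sqrt N$. So $\|\mathcal F\|\le\sqrt N+4n_0+1\le3N$. ∎

**Proposition 4.5.** *Every feasible point $\mathbf x=(\gamma,Y,Y')$ of (15) satisfies*
$$\|F_0\|\le(n_0+1)\gamma,\qquad|\mathbf x|\le15n_0^4\,\gamma.$$

*Proof.* Since $T\succeq0$ and $\hat A$ is Hurwitz, (12) and Lyapunov's theorem give $V\succeq0$. Thus $0\preceq V\preceq\gamma I$, and likewise for $V'$. The last two blocks of (15) give $\|E\|\le\gamma$ and $\|M\|\le\gamma$.

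By (18) and (19) with $k=j$,
$$\operatorname{tr}T\le\sum_{j,l}|V_{jl}|\le r^2\gamma.$$
Since $S\succeq0$, it follows that $\|S\|\le\|T\|+\gamma\le(r^2+1)\gamma$. Therefore $\|\Phi\|^2\le\gamma\|S\|\le(r+1)^2\gamma^2$. Finally, (16) gives $\|Y\|_F\le10r^4\gamma$. The same bounds hold for $\Phi'$ and $Y'$, and both claims follow. ∎

*Proof of Theorem 4.1.* By Theorem 3.2, problem (15) has the optimal value $\gamma^\star$. If $\gamma_0=0$, then $\mathbf x=0$ is feasible and $\gamma^\star=0$.

Let $\gamma_0>0$. By homogeneity, the normalized problem has the value $\theta^\star=\gamma^\star/\gamma_0$, and it has $\|F_0\|=1$. Propositions 4.2 and 4.5 give
$$1/(n_0+1)\le\theta^\star\le2n_0+17.\tag{20}$$
The order is $N=2r+2r'+2m_1+2p_1-\ell-\ell'+2$. Strong feasibility follows from Propositions 4.2 and 4.3.

We have $1+|\mathbf x_0|\le N+16+N^{3/2}/2\le3N^{3/2}$. Apply Lemma 2.1 with $\mu=1/16$, $\nu=1/(2N^2)$ and $\sigma=1/(2N^{5/2})$. This yields
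$$\rho_P\ge\frac1{48N^{3/2}},\qquad\rho_D\ge\frac1{24N^{9/2}}.$$
Since $\|\mathbf d\|\le3N$, we conclude that $\mathcal C\le72N^{11/2}$. ∎

## 5 Consequences and examples

### 5.1 Accuracy and number of iterations

The experiments in [1] show small dual residuals together with negative duality gaps beyond the stopping tolerance. For the normalized problem, the residuals control the true error.

**Corollary 5.1.** *Let $\gamma_0>0$, and consider the normalized LMI problem.*

(a) *Suppose that $\mathbf x$ and $Z\succeq0$ satisfy*
$$\mathcal F(\mathbf x)-F_0\succeq-\epsilon I,\qquad|\mathcal F^*(Z)-c|\le\epsilon,\qquad c^T\mathbf x-F_0\bullet Z\le\epsilon.$$
*Then $|\gamma_0\,c^T\mathbf x-\gamma^\star|\le40(n+1)^4\epsilon\,\gamma^\star$.*

(b) *Let $0<\epsilon<1$. In exact arithmetic, the barrier method started at $\mathbf x_0$ finds a strictly feasible $\mathbf x$ with $\gamma_0\,c^T\mathbf x\le(1+\epsilon)\gamma^\star$ in $O(\sqrt N\log(N/\epsilon))$ Newton steps. The implied constant is absolute.*

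*Proof.* (a) By strong feasibility there are optimal solutions $\mathbf x^\star$ and $Z^\star$. Identity (2) at $\mathbf x_0$ gives $\operatorname{tr}Z^\star\le16(2n+17)$. At $\mathbf x$ it then gives
$$c^T\mathbf x-\theta^\star\ge-16(2n+17)\epsilon.$$
In the other direction,
$$0\le(\mathcal F(\mathbf x^\star)-F_0)\bullet Z\le\theta^\star+\epsilon|\mathbf x^\star|-F_0\bullet Z.$$
By Proposition 4.5, $c^T\mathbf x-\theta^\star\le\epsilon+15n^4\epsilon\,\theta^\star$. Divide both estimates by $\theta^\star\ge1/(n+1)$.

(b) We use [8, Theorem 2.4.1]. On a bounded domain with a self-concordant barrier of parameter $\vartheta$, the barrier method reduces the error to $\epsilon'$ times the range of the objective in $O(\sqrt\vartheta\log(\vartheta/(\epsilon's)))$ steps. Here $s$ is the symmetry of the domain about the starting point. It is at least the radius of an inscribed ball about that point divided by the diameter.

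Add the constraint $\gamma\le2(2n_0+17)$, so that the logarithmic barrier has $\vartheta\le N+1$. By Propositions 4.2 and 4.4, the domain contains the open ball of radius $1/(48N)$ about $\mathbf x_0$. By Proposition 4.5, its diameter is $O(N^5)$. By (20), the range of the objective is $O(N^2)\,\theta^\star$. The claim follows. ∎

### 5.2 Problems with design parameters

A main reason for preferring LMIs to Riccati equations is that they admit further decision variables. The next result allows such variables.

**Corollary 5.2.** *Consider the state feedback case $C_2=I$, $D_{21}=0$. Let $B_1$ and $D_{11}$ depend affinely on $\alpha\in\mathbb R^k$, and suppose that $\inf_\alpha\gamma^\star(\alpha)>0$. One additional least squares computation gives an LMI problem of order $N\le2n+(n+3)(m_1+p_1)$ with $\mathcal C\le72N^{11/2}$. Its optimal value is a known positive multiple of $\inf_\alpha\gamma^\star(\alpha)$, and it lies between $1/((n+1)\sqrt N)$ and $2n+17$.*

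*Proof.* For $\Sigma'$ the form $\mathcal D'_{P'}$ is affine in $u$, which forces $P'=0$ and $r'=0$. All elements of $\mathcal N'$ have $p=0$. Hence the constraints coming from $\Sigma'$ amount to $\gamma\ge\|D_{11}\|$.

In (15) we may therefore take $S'=\gamma I$, $\Phi'=D_{11}^T$ and $M=\operatorname{diag}(M_\omega:\omega\in\mathcal Z)$. The objects $R,\hat A,U,D_\perp$ and $\mathcal K_\omega$ depend only on $(A,B_2,C_1,D_{12})$. So $\mathcal F$ is independent of $\alpha$, and $F_0(\alpha)$ is affine in $\alpha$.

Write the affine space of all $F_0(\alpha)$ as the set of matrices $\bar F_0-\mathcal G(\mathbf a)$, where $\mathcal G$ is a linear isometry and $\bar F_0\perp\operatorname{im}\mathcal G$. By hypothesis $\bar F_0\ne0$. Rescale so that $\|\bar F_0\|=1$. The joint problem has the constraint
$$\mathcal F(\mathbf x)+\mathcal G(\mathbf a)-\bar F_0\succeq0.$$
The range of $\mathcal G$ is supported in the positions of $\Phi,\Phi',M$. It is thus orthogonal to $Z_0$ and to the range of $\mathcal F$. Consequently, (17) holds for the joint map, and $(\mathbf x_0,0)$ and $Z_0$ retain the properties in Propositions 4.2 and 4.3. This gives the bound on $\mathcal C$ and the upper bound on the value.

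The lower bound follows from Proposition 4.5, because
$$\|\bar F_0-\mathcal G(\mathbf a)\|\ge\|\bar F_0\|_F/\sqrt N\ge1/\sqrt N.\qquad∎$$

Taking $B_2=0$ and $D_{12}=0$, we cover $\min_\alpha\|G_0+\sum_j\alpha_jG_j\|_\infty$ for arbitrary stable proper real rational matrices $G_j$. It suffices to connect their realizations in parallel and to place the factors $\alpha_j$ in $B_1$ and $D_{11}$.

### 5.3 Examples

**Example 5.3 (facial reduction is not enough).** Let $e$ be the all-ones vector, and consider
$$\dot x=-\operatorname{diag}(\tfrac12,\tfrac32,\dots,n-\tfrac12)\,x+e(w_1+u),\qquad z=(e^Tx,\,u),\qquad y=e^Tx+w_2.$$
This plant is regular and has no invariant zeros. By Appendix A.3, $r=r'=n$, and (4) differs from the first three constraints of (15) only by invertible substitutions. The first three blocks of $Z_0$, rescaled, then show that the dual of (4) is strongly feasible. So facial reduction changes nothing.

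The Hilbert matrix $Q=(1/(j+k-1))_{j,k}$ satisfies $\operatorname{He}(QA)+C_1^TC_1=0$. At $(\gamma,X,X')=(1,Q^{-1},0)$, the part of $q_{\gamma,X}$ that is linear in $(\gamma,X)$ equals $|\zeta-C_1Q^{-1}p|^2+|w|^2$. Hence this point is a recession direction of (4).

Let $h$ be a unit eigenvector for $\lambda_{\min}(Q)$. For $t>\lambda_{\min}(Q)$, the perturbed objective $\gamma-t\,h^*Xh$ is negative in this direction, and the dual becomes infeasible. Thus (4) has $\rho_D\le\lambda_{\min}(Q)$, for any bases of $\mathcal N$ and $\mathcal N'$. This eigenvalue is well known to decay exponentially in $n$, and it is about $10^{-16}$ for $n=12$.

**Example 5.4 (a change of state coordinates is not enough).** Let $B_2=0$, let $A$ be any matrix similar to $\operatorname{diag}(-1,-\varepsilon)$, and use orthonormal bases in (4).

Replacing $A$ by $A+\varepsilon I$ changes $\mathcal F$ by at most $2\varepsilon$. It destroys stabilizability, and hence strong feasibility. Adding an arbitrarily small positive multiple of $I$ to $F_0$ then makes the problem infeasible, so $\rho_P\le2\varepsilon$. Testing $\mathcal F$ on $X=vv^*$ with $Av=-v$ gives $\|\mathcal F\|\ge2$. Therefore $\mathcal C\ge1/\varepsilon$ in all state coordinates, including balanced ones.

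## 6 Conclusion

For every stabilizable and detectable continuous-time plant with $\gamma^\star>0$, we have constructed an LMI problem that gives $\gamma^\star$ exactly and whose condition number is bounded by a polynomial in the dimensions. This covers the two situations left open in [1]: zeros on the imaginary axis, and ill-conditioning in the absence of zeros.

We have not optimized the constant or the exponent, and we report no numerical experiments. A rounding error analysis of the preprocessing, which involves rank decisions and may need higher precision, remains to be done.

## Appendix A Proofs

### A.1 Proof of Lemma 2.1

A perturbation of the data of size $\epsilon$ changes $\mathcal F(\mathbf x_0)-F_0$ by at most $\epsilon(1+|\mathbf x_0|)$ in norm. This gives the bound on $\rho_P$.

Now let $\epsilon\le\sigma\nu/6$. Since $\nu\le2$, the smallest singular value of the perturbed map is at least $\sigma/2$. The residual of $Z_0$ in the perturbed dual equation is at most $3\epsilon$. It can be removed by a correction of Frobenius norm at most $6\epsilon/\sigma\le\nu$, which keeps the matrix positive semidefinite. ∎

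### A.2 Proof of Lemma 3.1

(a) Suppose that $(h^*,g^*)\neq0$ is a left null vector at a point $s$ with $\operatorname{Re}s>0$. Then $h\ne0$, because $(L_1,L_2)$ has full row rank. With $v=L_1x+L_2u$ we have $h^*(Ax+B_2u)=s\,h^*x-g^*v$. Hence
$$\mathcal D_{P+thh^*}(x,u)=|v|^2+2t\operatorname{Re}(s)|h^*x|^2-2t\operatorname{Re}\big(\overline{h^*x}\,g^*v\big),$$
which is a nonnegative form for small $t>0$. The plant is real, so $P+t\operatorname{Re}(hh^*)$ is admissible as well. This contradicts the maximality of the trace.

If $Ax+B_2u=\mathrm i\omega x$, then (5) gives $|C_1x+D_{12}u|=|L_1x+L_2u|$. So on the imaginary axis the matrix in (a) has the same kernel, and hence the same rank, as the matrix defining the invariant zeros. The former has rank $n+\ell$ at all but finitely many points. The maximal rank of the latter is therefore $n+\ell$, and (a) follows.

(b) Put $\Theta=\begin{pmatrix}R&0\\L_1&L_2\end{pmatrix}$, and suppose that $\Theta(x,u)=0$. Then (5) gives $C_1x+D_{12}u=0$. The first block row of the matrix identity in (5) reads
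$$A^*Px+P(Ax+B_2u)+C_1^*(C_1x+D_{12}u)=L_1^*(L_1x+L_2u).$$
It follows that $R(Ax+B_2u)=0$. Thus the left side of (6) vanishes on $\ker\Theta$, and (6) has a solution. Moreover,
$$\begin{pmatrix}R&0\\0&I\end{pmatrix}\begin{pmatrix}A-I&B_2\\L_1&L_2\end{pmatrix}=\begin{pmatrix}\hat A-I&\hat B\\0&I\end{pmatrix}\Theta.$$
The left side has rank $r+\ell$ by (a). Hence $\Theta$ is surjective, and the solution of (6) is unique. Now (5) says that
$$2\operatorname{Re}\xi^*(\hat A\xi+\hat Bv)+|\hat C\xi+\hat Dv|^2=|v|^2\qquad\text{for all }\xi,v,$$
which is (7).

Suppose that $\xi^*\hat A=\lambda\xi^*$ with $\operatorname{Re}\lambda\ge0$. By (7), $\hat C\xi=0$ and $\xi^*\hat B=0$. Then (6) gives $\xi^*R(A-\lambda I,\,B_2)=0$. Stabilizability implies $\xi=0$, so $\hat A$ is Hurwitz. ∎

### A.3 Proof of Proposition 3.3

Since $L_2^*L_2=D_{12}^*D_{12}\succ0$, we have $\ell\ge m_2$. Lemma 3.1(a) gives $\ell\le m_2$, so $L_2$ is invertible. Put
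$$K_0=-L_2^{-1}L_1,\qquad A_0=A+B_2K_0,\qquad C_0=C_1+D_{12}K_0.$$
By Lemma 3.1(a) and regularity, $A_0$ is Hurwitz. By (6), $RA_0=\hat AR$ and $C_0=\hat CR$. Thus $\ker R$ is $A_0$-invariant and lies in $\ker C_0$. In particular, $r=n$ if there are no invariant zeros.

Let $\Pi$ be the orthogonal projector onto $\ker R$, and solve $\operatorname{He}(A_0X_1)=-\Pi$. The formula $X_1=\int_0^\infty e^{A_0t}\Pi e^{A_0^*t}dt$ shows that $X_1\succeq0$, $\operatorname{im}X_1=\ker R$ and $C_0X_1=0$. On $\mathcal N$ we have $A^*p+C_1^*\zeta=A_0^*p+C_0^*\zeta$, and therefore
$$q_{\gamma,X+tX_1}=q_{\gamma,X}+t|\Pi p|^2.$$

If $(p,\zeta,w)\in\mathcal N$ and $\Pi p=0$, then $p=R^*\hat p$ for some $\hat p$, and
$$0=B_2^*p+D_{12}^*\zeta=L_2^*(\hat B^*\hat p+\hat D^*\zeta).$$
Hence $(\hat p,\zeta,w)\in\hat{\mathcal N}$. By (8), $q_{\gamma,X}$ is positive definite on this subspace. Finsler's lemma shows that $q_{\gamma,X+tX_1}$ is positive definite on $\mathcal N$ for large $t$. The same argument applies to $\Sigma'$.

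Finally, $\begin{pmatrix}X&I\\I&X'\end{pmatrix}$ is positive definite on $\ker\operatorname{diag}(X_1,X_1')=\operatorname{im}R^*\oplus\operatorname{im}R'^*$. So the third constraint of (4) also holds strictly for large $t$. ∎
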